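\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cp}[1]{\langle #1\rangle}

\title{The Sample Complexity of Heterogeneous Rank Aggregation\\ with Arbitrary User Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When items are ranked from the noisy comparisons of many users, a user may be an expert on some pairs and no better than a coin on others. We determine the sample complexity of exact active ranking, up to logarithmic factors, for every pattern of expertise, assuming only strong stochastic transitivity. To each matrix $D$ of user accuracies on adjacent pairs we associate an explicit quantity $H_\delta(D)$. One algorithm, which knows nothing about $D$, finds the true ranking with probability $1-\delta$ using $\tilde O(H_\delta(D))$ expected queries. Conversely, an algorithm that is promised accuracies at least $D$, up to the order of rows and columns, still needs $\Omega(H_\delta(D))$ queries. For $N$ items and $M$ users, our bound improves on the best previous general bound by a factor of up to $\min\{N,M\}$, ignoring logarithms. It covers the heterogeneous Bradley--Terry--Luce and Thurstone models, as well as crowds in which only a hidden team of specialists can rank the items.
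\end{abstract}

\section{Introduction}

Pairwise comparisons are often collected from a pool of users whose reliability is uneven and unknown \citep{chen2013,jin2020}. A learner who chooses both the pair and the user then has two tasks. It must sort the items, and it must find out whom to ask. The basic question is how much the second task costs.

\citet{wu2022} studied this question when every user has a single accuracy, shared by all pairs. They showed that, if the users are not too many, eliminating weak users brings the sample complexity down to that of the best user. Accuracies that depend on the items, as in the heterogeneous Bradley--Terry--Luce (BTL) and Thurstone models, were left open. Later algorithms allow arbitrary pair-dependent accuracies \citep{saad2023,jin2025}, but their guarantees pay for a new search among the users at every pair. The loss can be large. Suppose that two of the $M$ users are specialists, each reliable on half of the adjacent pairs, and that everyone else guesses. The first approach does not apply, because there is no best user. The second gives a bound of order $NM$. We will see that the correct order is $N+M$, up to logarithms.

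In this paper, we solve the problem for all accuracy patterns at once. We assume no types, no low rank and no ordering of the users. The algorithm draws a user at random and gives that user one trial, and each pair the user resolves earns a fixed number of further trials. We prove that this rule is optimal up to logarithmic factors, even against algorithms designed for the given pattern.

\textbf{The contributions} are the following.
\begin{itemize}
\item We define a hardness $H_\delta(D)$ for an arbitrary accuracy matrix $D$ and give an algorithm that attains it, up to logarithmic factors, without knowing $D$ (Theorem~\ref{thm:upper}).
\item We prove a lower bound $\Omega(H_\delta(D))$, with a universal constant, for every $D$ and every $\delta\le 1/12$ (Theorem~\ref{thm:lower}). We also show that two natural stronger notions of optimality are unattainable (Proposition~\ref{prop:finer}).
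\item We evaluate the hardness for teams of specialists and for the heterogeneous BTL and Thurstone models. For example, if $K$ unknown specialists with margin $\Delta$ share the adjacent pairs equally, the complexity is $\tilde\Theta\big((N\log(1/\delta)+K(N+M))/\Delta^2\big)$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the bounds and compares them with the baselines, and Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\noindent\textbf{Notation} We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. Throughout, $N\ge2$, $n=N-1$, $\delta\in(0,1/12]$ and $\Lambda=\log(1/\delta)>2.4$. The symbols $O,\Omega,\Theta$ hide universal constants. A tilde also hides powers of $\log(NM)$ and a doubly logarithmic factor in the bound itself.

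\section{Related Work}\label{sec:related}

\textbf{Active ranking.}
For one user with a known margin $\Delta$, the complexity is $\Theta(N\Delta^{-2}\log(N/\delta))$ \citep{feige1994}. \citet{ren2019} treated unknown and unequal margins, and \citet{wu2022} combined their insertion algorithm with user elimination. \citet{saad2023} ranked experts from their performance on many tasks. Their tasks play the role of our users, and their bound, recalled in \eqref{eq:pairwise}, is a sum of one search cost per adjacent pair. \citet{jin2025} studied multiple comparison oracles under both weak and strong transitivity, and improved the logarithmic factors in the strong case. These two works are the closest to ours. Their bound is tight in the worst case, but it does not reflect whether the same users are accurate on different pairs.

\textbf{Best arm identification.}
Finding an accurate user for one pair resembles finding a good arm among many. The trade-off between trying many arms and sampling each one deeply was studied by \citet{jamieson2016} and \citet{katz2020}. Our probe of random depth is a variant of their multi-scale searches. Separating search from verification is also a known device \citep{karnin2016}. Our lower bound exchanges the identities of two users, an idea used for arms by \citet{simchowitz2017}. The new difficulty is that users and pairs are both anonymous, and learning about one helps to identify the other.

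\textbf{Collaborative search.}
In the noiseless recommendation model of \citet{awerbuch2005}, each customer must find one product that they like, and customers with a common taste profit from mixing random trials with one another's discoveries. Our algorithm follows the same principle of reusing a discovery. The use of a parallel sorting algorithm to create batches of comparisons that share work goes back to \citet{megiddo1983}.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Ranking With Pair-Dependent Accuracies}

An instance has $N$ items, $M$ users and an unknown true ranking $\sigma(1)\succ\dots\succ\sigma(N)$. A query names two items $i,j$ and a user $u$. Independently of the past, the user returns the better item with probability $\frac12+\Delta_u(i,j)$, where the margin $\Delta_u(i,j)=\Delta_u(j,i)\in[0,\frac12]$ is unknown. Every user satisfies strong stochastic transitivity (SST):
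\[
\Delta_u(i,k)\ge\max\{\Delta_u(i,j),\Delta_u(j,k)\}\qquad\text{whenever } i\succ j\succ k .
\]
We assume that on each adjacent pair at least one user has a positive margin. An algorithm is \emph{$\delta$-correct} on a class of instances if, on each of them, it stops and returns the true ranking with probability at least $1-\delta$.

\begin{definition}[Accuracy profile]
A \emph{profile} is a matrix $D\in[0,\frac14]^{n\times M}$ with no zero row. The profile of an instance has entries $\min\{\Delta_u(\sigma(k),\sigma(k+1)),\frac14\}$. The class $\cI(D)$ consists of the instances whose profile is entrywise at least $D$ after some permutation of its rows and of its columns. We write $\cC^*_\delta(D)$ for the infimum, over algorithms that are $\delta$-correct on $\cI(D)$, of the worst-case expected number of queries on $\cI(D)$.
\end{definition}

Every instance lies in the class of its own profile, and the cap at $\frac14$ changes a margin by at most a factor of two. The algorithms in the definition of $\cC^*_\delta(D)$ may depend on $D$.

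\subsection{Two Baselines}

The first baseline relies on a single user $u$. The algorithm of \citet{ren2019} then makes
\begin{equation}\label{eq:single}
\tilde O\Big(\Lambda\sum_{k=1}^n D_{k,u}^{-2}\Big)
\end{equation}
queries. This requires knowing a good user, and there may be none. The second baseline searches among the users separately for each pair \citep{saad2023,jin2025}. Up to logarithmic factors, its cost is
\begin{equation}\label{eq:pairwise}
\Lambda\sum_{k=1}^n h_k,\qquad h_k=\frac{M}{\sum_{u}D_{k,u}^2}.
\end{equation}
It can exceed \eqref{eq:single} by a factor of order $M$. This leads to the question that we answer.
\begin{quote}
What is $\cC_\delta^*(D)$ for an arbitrary profile $D$, and can one algorithm attain it for all profiles simultaneously?
\end{quote}

\section{Adaptive Sampling and User Retention}\label{sec:alg}

We use the theorem of \citet{aks1983} that there is a sorting network on $N$ inputs with $\ell=O(\log N)$ layers, each consisting of comparisons of disjoint pairs. Fix such a network and set
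\[
J=(\ell+2)\lceil\log_2N\rceil,\qquad L=\log(6400MN^2J).
\]
The procedure has three levels.
\begin{enumerate}
\item \textsc{Rank} (Algorithm~\ref{alg:rank}) doubles a guess $T$ of the hardness. For each guess it runs the network and then tests the resulting order on fresh answers.
\item \textsc{Resolve} (Algorithm~\ref{alg:resolve}) decides a batch of disjoint pairs. It works in \emph{phases}, each of which halves the set of unresolved pairs. A phase is a sequence of \emph{visits} to random users. A user starts with one credit, spends one credit per probe, and earns $B$ credits per resolved pair.
\item \textsc{Probe} (Algorithm~\ref{alg:probe}) asks one user about one pair a random number of times. This number is heavy-tailed, so that a single probe tests all relevant margins at once.
\end{enumerate}
No estimate of any user's overall accuracy is kept, and no user is discarded permanently.

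\begin{algorithm}[ht]
\caption{Main Procedure: \textsc{Rank}$(N,M,\delta)$}\label{alg:rank}
\begin{algorithmic}[1]
\STATE $T_1\gets16n\Lambda$
\FOR{round $r=1,2,\dots$}
\STATE $T\gets T_r:=2^{r-1}T_1$. Abandon the round if Lines~\ref{line:sort}--\ref{line:witness} together are about to exceed $30000\,TL^2J$ queries.
\STATE Run the network, deciding each layer $Q$ by \textsc{Resolve}$(Q,T)$. Let $i_1,\dots,i_N$ be the output, best item first.\label{line:sort}
\STATE Run \textsc{Resolve}$(\cdot,T)$ on the pairs $\{i_k,i_{k+1}\}$ with $k$ odd, and then on those with $k$ even. Let $u_k$ and $\epsilon_k$ be the witness and level recorded for $\{i_k,i_{k+1}\}$.\label{line:witness}
\STATE For each $k\in[n]$, ask $u_k$ about $\{i_k,i_{k+1}\}$ another $\lceil32\epsilon_k^{-2}\log(16Nr^2/\delta)\rceil$ times.\label{line:verify}
\IF{for every $k$, item $i_k$ wins at least a fraction $\frac12+\frac{\epsilon_k}{8}$ of these queries}
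\RETURN $i_1\succ\dots\succ i_N$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine: \textsc{Resolve}$(Q,T)$}\label{alg:resolve}
\begin{algorithmic}[1]
\STATE $S\gets Q$
\WHILE{$S\neq\emptyset$}
\STATE $s\gets|S|$, \ $\epsilon\gets\sqrt{s\Lambda/(4T)}$, \ $\omega\gets\min\{1,Ms^2/T\}$, \ $B\gets\lceil64\omega T/s\rceil$ \hfill $\triangleright$ a phase starts
\WHILE{$|S|>s/2$}
\STATE Draw $u$ uniformly from $[M]$ and set $Z\gets1$ \hfill $\triangleright$ a visit starts
\WHILE{$Z>0$ and $|S|>s/2$}
\STATE Draw $q$ uniformly from $S$ and set $Z\gets Z-1$
\IF{\textsc{Probe}$(q,u,\epsilon,\omega)$ succeeds}
\STATE Record for $q$ the reported winner, the witness $u$ and the level $\epsilon$
\STATE $S\gets S\setminus\{q\}$, \ $Z\gets Z+B$
\ENDIF
\ENDWHILE
\ENDWHILE
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subroutine: \textsc{Probe}$(q,u,\epsilon,\omega)$}\label{alg:probe}
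\begin{algorithmic}[1]
\STATE Draw $U$ uniformly from $[0,1]$ and set $\eta\gets\max\{\epsilon,\sqrt{\omega U}\}$.
\STATE Ask user $u$ about the pair $q$ exactly $\lceil8L/\eta^2\rceil$ times.
\STATE If an item wins at least a fraction $\frac12+\frac\eta2$ of the queries, \textbf{succeed} and report it. Otherwise \textbf{fail}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Sample Complexity of Algorithm~\ref{alg:rank} and a Matching Lower Bound}

For a set $S$ of rows and a level $\epsilon\in[0,\frac14]$, define the weight of user $u$ by
\[
w_u^\epsilon(S)=\sum_{k\in S}(D_{k,u}-\epsilon)_+^2 .
\]

\begin{definition}[Hardness]\label{def:H}
An \emph{obstruction} $(S,\epsilon,R)$ consists of a nonempty set $S\subseteq[n]$, a level $\epsilon\in[0,\frac14]$, and a set $R_u\subseteq S$ for each user $u$. Its \emph{value} is
\begin{equation}\label{eq:value}
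\frac{|S|^2}{\displaystyle \frac{\epsilon^2|S|}{\Lambda}+\max_{u\in[M]}w_u^\epsilon(S\setminus R_u)+\frac1M\sum_{u\in[M]}|R_u|\,w_u^\epsilon(S)} .
\end{equation}
The hardness $H_\delta(D)$ is the largest value of an obstruction.
\end{definition}

The denominator is positive and continuous in $\epsilon$, so the maximum exists. Taking $S=[n]$ and $\epsilon=\frac14$ shows that $H_\delta(D)\ge16n\Lambda$.

To interpret \eqref{eq:value}, think of $S$ as the unresolved pairs and of $R_u$ as the specialty of user $u$. After division by $|S|$, the three terms of the denominator are three rates of progress per query. A margin of $\epsilon$ certifies pairs at rate $\epsilon^2/\Lambda$. Outside the specialty, user $u$ resolves a random pair at rate $w_u^\epsilon(S\setminus R_u)/|S|$. Finally, random sampling discovers user $u$ at rate $w^\epsilon_u(S)/(M|S|)$, and this discovery is worth $|R_u|$ pairs. The next two theorems show that these three rates determine the complexity.

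\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg:rank} is $\delta$-correct on all instances. For every profile $D$ and every instance in $\cI(D)$, its expected number of queries is
\[
O\Big(H_\delta(D)\big(\log^2N\,\log^2(NM)+\log N\,\log\log H_\delta(D)\big)\Big).
\]
If it is started from $T_1=H_\delta(D)$, the doubly logarithmic term can be dropped.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ such that, for every profile $D$, every algorithm that is $\delta$-correct on $\cI(D)$ makes at least $c\,H_\delta(D)$ queries in expectation on some instance in $\cI(D)$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Together they give, for every $N$, $M$, $D$ and $\delta\le1/12$,
\[
c\,H_\delta(D)\;\le\;\cC^*_\delta(D)\;\le\;C\,H_\delta(D)\log^2N\,\log^2(NM),
\]
where $C$ is universal. The ratio of the two sides depends neither on the margins nor on $\delta$.

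\begin{remark}
Consider any bound on the expected cost of a $\delta$-correct algorithm that is a function of the profile, ignores the order of its rows and columns, and does not increase when users become more accurate. By Theorem~\ref{thm:lower}, it is at least $cH_\delta(D)$ at every $D$. Thus no bound of this kind improves on Theorem~\ref{thm:upper} by more than logarithmic factors, even at a single profile.
\end{remark}

\subsection{Comparison With the Baselines}

The propositions below are proved in Appendix~\ref{app:props}. The first shows that our bound contains \eqref{eq:pairwise}.

\begin{proposition}\label{prop:pairwise}
For every profile, $H_\delta(D)\le2\Lambda\sum_kh_k$.
\end{proposition}

The second shows that the algorithm competes with every team of users, without knowing its members or how they divide the pairs.

\begin{proposition}[Teams of specialists]\label{prop:teams}
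Suppose there are $g$ disjoint teams of at most $K$ users each, and that for every row $k$ each team has a member $u$ with $D_{k,u}\ge\Delta_k>0$. Then
\[
H_\delta(D)=O\Big((K+\Lambda)\sum_{k=1}^n\Delta_k^{-2}+\frac{KM}{g}\max_k\Delta_k^{-2}\Big).
\]
This is tight for the following profile. Split the rows into $K$ equal groups, give each group its own $g$ users with entry $\Delta$ on that group, and set all other entries to zero. Then $H_\delta(D)=\Theta\big((N(K+\Lambda)+KM/g)/\Delta^2\big)$.
\end{proposition}

For the last profile and constant $\delta$, the bound \eqref{eq:pairwise} is of order $NM/(g\Delta^2)$, which is larger by a factor of order $\min\{N,M/g\}/K$. The case $K=g=1$ of the first statement says that, in any SST instance, we match \eqref{eq:single} for the best user $u$ up to logarithms and an additive term $M\max_kD_{k,u}^{-2}$. When that user's margins are comparable, the additive term is absorbed for $M=O(N)$. For comparison, the analysis in the first version of \citet{wu2022} assumes pair-independent accuracies and $M=o(\sqrt N)$, although it loses no logarithmic factor in the leading term.

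In the heterogeneous BTL and Thurstone models \citep{jin2020}, user $u$ prefers $i$ to $j$ with probability $F(\gamma_u(y_i-y_j))$, where $y_i$ is the score of item $i$ and $F$ is the logistic or Gaussian distribution function. For $\gamma_u\ge0$ these models satisfy SST. After sorting the rows and columns, their profiles have the following form.

\begin{proposition}[Ordered users and pairs]\label{prop:ordered}
Suppose $D_{k,u}$ is nondecreasing in $k$ and nonincreasing in $u$. Then
\[
\frac{G}{2+\log M}\le H_\delta(D)\le512\,G,\qquad\text{where}\quad G=\max_{s\in[n]}\ \min_{g:\,D_{s,g}>0}\ \frac{s\Lambda+M/g}{D_{s,g}^2}.
\]
\end{proposition}

Hence Algorithm~\ref{alg:rank} ranks in both models with $\tilde O(G)$ queries, which provides the extension proposed by \citet{wu2022}. The matching lower bound is over $\cI(D)$. An algorithm that may assume the parametric form could be faster.

\begin{remark}
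Earlier bounds hold with high probability, whereas ours is in expectation. To convert it, interleave $\lceil5\Lambda\rceil$ independent copies of Algorithm~\ref{alg:rank} with confidence parameter $1/12$, and stop when a majority have returned the same ranking. With probability at least $5/6$, a copy answers correctly within $12$ times its expected cost. By Hoeffding's inequality, with probability $1-\delta$ the output is correct and the cost is $\tilde O(\Lambda H_{1/12}(D))$. This is $\tilde O(\Lambda\sum_kh_k)$ by Proposition~\ref{prop:pairwise}.
\end{remark}

The class $\cI(D)$ does not record which pairs of ranks carry which margins, and it allows users to be better than promised. If either feature is removed, no single algorithm can be nearly optimal.

\begin{proposition}\label{prop:finer}
Let $\delta=1/12$ and $M\ge2$, and let $\cA$ be $\delta$-correct on all instances.
\begin{enumerate}
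\item[(a)] For $N=M^2+1$, there is an instance $I$ on which $\cA$ makes $\Omega(NM)$ expected queries, while another algorithm is $\delta$-correct with $O(N\log^2N)$ queries on all instances obtained from $I$ by increasing margins and renaming items and users.
\item[(b)] For $N=4$, there is an instance $I$ on which $\cA$ makes $\Omega(M^5)$ expected queries, while another algorithm is $\delta$-correct with $O(M^4)$ queries on all instances whose profile equals that of $I$ up to the order of rows and columns.
\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:conclusion}

We characterized, up to logarithmic factors and for every accuracy profile, the number of comparisons needed to rank exactly with a heterogeneous set of SST users. A simple rule for retaining successful users attains this number without prior knowledge. It remains open to close the logarithmic gap, and to find the corresponding characterization under weak stochastic transitivity or when some users are systematically wrong.

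\appendix

\section{Proof of the Upper Bound}\label{app:upper}

Fix an instance in $\cI(D)$ and write $H=H_\delta(D)$. We use only that $16n\Lambda\le T_1\le H$. In every phase we have $s\le N/2\le n$ and $T\ge16n\Lambda$, so
\begin{equation}\label{eq:params}
\epsilon\le\tfrac18,\qquad s\le\omega T\le MN^2,\qquad \omega/\epsilon^2\le4Ms/\Lambda\le MN .
\end{equation}

\subsection{Performance of the Subroutines}

Call a probe \emph{accurate} if the observed fraction of wins is within $\eta/4$ of its mean.

\begin{lemma}\label{lem:probe}
Conditionally on the past, a probe of a pair on which the user has margin $\Delta$ has the following properties.
\begin{enumerate}
\item[(i)] It is accurate with probability at least $1-2e^{-L}$. If it is accurate and succeeds, then it reports the better item and $\Delta\ge\epsilon/4$.
\item[(ii)] It succeeds with probability at least $\min\{(\Delta-\epsilon)_+^2,\omega\}/(2\omega)$.
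\item[(iii)] It makes at most $9L^2/\omega$ queries in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\eta$, Hoeffding's inequality bounds the probability of inaccuracy by $2e^{-L}\le\frac12$. If an accurate probe succeeds, the reported item has winning probability at least $\frac12+\frac\eta4\ge\frac12+\frac\epsilon4$. This proves (i).

For (ii) we may assume $\Delta>\epsilon$. The event $\omega U\le(\Delta-\epsilon)^2$ has probability $\min\{(\Delta-\epsilon)^2,\omega\}/\omega$. On this event $\eta\le\Delta$, so an accurate probe succeeds.

For (iii), the probe makes at most $9L/\eta^2$ queries because $\eta\le1$. By \eqref{eq:params},
\[
\EE[\eta^{-2}]=\int_0^1\frac{dx}{\max\{\epsilon^2,\omega x\}}\le\frac{1+(\log(\omega/\epsilon^2))_+}{\omega}\le\frac L\omega. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phase}
Let $Q$ be any set of disjoint pairs and let $T\ge H$. Conditionally on the past, each phase of \textsc{Resolve}$(Q,T)$ makes at most $200\,\omega T$ probes in expectation.
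\end{lemma}

\begin{proof}
Rename the users so that they match the columns of $D$. To a pair $q=\{\sigma(k),\sigma(k')\}\in Q$ with $k<k'$, assign the row of $D$ that corresponds to the adjacent pair $\{\sigma(k),\sigma(k+1)\}$. By SST, the margins on $q$ are at least the entries of this row. The pairs of $Q$ are disjoint, so they receive distinct rows. We therefore identify $Q$ with a set of rows of $D$.

Fix a phase with parameters $s,\epsilon,\omega,B$, and put
\[
\theta=\frac{s^2}{16T},\qquad \tilde w_u(S')=\sum_{k\in S'}\min\{(D_{k,u}-\epsilon)_+^2,\omega\}.
\]
Let $S$ be the unresolved set at the start of a visit, so $s/2<|S|\le s$. For each $u$, let $R_u\subseteq S$ be a smallest set with $\tilde w_u(S\setminus R_u)\le\theta$, and let $d_u=|R_u|$. We claim that
\begin{equation}\label{eq:drift}
\frac1M\sum_ud_u\tilde w_u(S)\ge\theta .
\end{equation}
Suppose first that $(D_{k,u}-\epsilon)_+^2>\omega$ for some $k\in S$ and some $u$. Then $\omega<1$, so $\tilde w_u(S)\ge\omega=Ms^2/T>M\theta$. Hence $d_u\ge1$, and \eqref{eq:drift} follows. Otherwise $\tilde w_u=w_u^\epsilon$ on subsets of $S$. The obstruction $(S,\epsilon,R)$ has value at most $T$, so
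\[
\theta+\frac1M\sum_ud_u\tilde w_u(S)\ge\frac{|S|^2}{T}-\frac{\epsilon^2|S|}{\Lambda}=\frac{|S|(|S|-s/4)}{T}\ge2\theta .
\]
This proves the claim.

Define the \emph{gain} of a visit to be $s$ if it ends the phase, and the number of pairs it resolves otherwise. Suppose the visit draws user $u$. By Lemma~\ref{lem:probe}(ii), its first probe succeeds with probability at least $\tilde w_u(S)/(2\omega s)$. In that case the credit becomes $Z=B$.

From then on, as long as the visit continues and has resolved fewer than $d_u$ pairs, the remaining pairs have $\tilde w_u$-weight greater than $\theta$, by the minimality of $d_u$. Each probe in this period therefore succeeds with conditional probability at least
\[
p:=\frac{\theta}{2\omega s}=\frac{s}{32\,\omega T}\ge\frac2B .
\]
In expectation, such a probe multiplies $e^{-Z/B}$ by at most
\[
e^{1/B}\big(1-p(1-e^{-1})\big)\le e^{1/B-p/2}\le1 .
\]
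So $e^{-Z/B}$, stopped at the end of the period, is a supermartingale that starts at $e^{-1}$. It reaches $1$ with probability at most $e^{-1}<\frac12$. If it does not, the visit resolves at least $d_u$ pairs or ends the phase, and in both cases the gain is at least $d_u$.

By \eqref{eq:drift}, every visit thus has conditional expected gain at least
\[
\frac1M\sum_u\frac{\tilde w_u(S)}{2\omega s}\cdot\frac{d_u}{2}\ge\frac{\theta}{4\omega s}=\frac{s}{64\,\omega T}.
\]
The gains in a phase sum to at most $2s$, so the expected number of visits is at most $128\,\omega T$. Each probe spends one credit. The phase issues one credit per visit and at most $sB\le65\,\omega T$ further credits, by \eqref{eq:params}. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Errors.} A wrong candidate order has an index $k$ with $i_{k+1}\succ i_k$. By Hoeffding's inequality, this pair passes the test in round $r$ with conditional probability at most $\delta/(16Nr^2)$. Summing over $r$, a wrong ranking is returned with probability at most $\delta$.

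\emph{A round with $T\ge H$ returns with conditional probability at least $13/16$.} Imagine running Lines~\ref{line:sort}--\ref{line:witness} without the query limit. They make $\ell+2$ calls to \textsc{Resolve}, each on disjoint pairs and each with at most $\log_2N$ phases. Hence there are at most $J$ phases, and Lemma~\ref{lem:phase} applies to all of them, whether or not earlier answers were correct.

Whether a probe is made is determined by the past. Therefore Lemma~\ref{lem:probe} bounds the expected number of queries by $1800\,TL^2J$, and the expected number of inaccurate probes by $2e^{-L}\cdot200MN^2J=1/16$. By Markov's inequality, with probability at least $14/16$ the limit is respected and every probe is accurate. In that case the candidate is the true ranking, and each witness $u_k$ has margin at least $\epsilon_k/4$ on its pair. By Hoeffding's inequality, all $n$ tests then pass except with probability $n\delta/(16Nr^2)\le1/16$.

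\emph{Cost.} A phase of size $s$ assigns the level $\sqrt{s\Lambda/(4T)}$ to at most $s$ pairs. Testing these pairs in Line~\ref{line:verify} takes $O(T\log(16Nr^2/\delta)/\Lambda)=O(T\log(2Nr))$ queries, and Line~\ref{line:witness} has $O(\log N)$ phases. Since $L=O(\log(NM))$ and $J=O(\log^2N)$, round $r$ always costs
\[
O\Big(T_r\big(\log^2N\log^2(NM)+\log N\log(2r)\big)\Big).
\]
Let $r^*$ be the first round with $T_{r^*}\ge H$. Then $T_{r^*}\le2H$ and $r^*\le\log_2H$. Round $r^*+j$ is reached with probability at most $(3/16)^j$, and $T_{r^*+j}=2^jT_{r^*}$. Summing over all rounds bounds the expected cost by
\[
O\Big(H\big(\log^2N\log^2(NM)+\log N\log(2r^*)\big)\Big).
\]
In particular, the algorithm stops almost surely. If $T_1=H$, then $r^*=1$. \qed

\section{Proof of the Lower Bound}\label{app:lower}

We fix an obstruction $(S,\epsilon,R)$ of value $V$ and prove that $\Omega(V)$ queries are needed. We first show that few specialists are discovered, and then that most pairs receive almost no information beyond what the margin $\epsilon$ provides.

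\subsection{A Change-of-Measure Lemma}

Let $c_0=1/200$ and write $\cp{y}=\min\{y,c_0\}$. This function is nondecreasing and subadditive on $[0,\infty)$. We use the chain rule for adaptive sampling: the divergence between the laws of a transcript in two environments is the expected sum, in the first environment, of the divergences of the answered queries. For $p,p'\in[\frac14,\frac34]$ we have
\begin{equation}\label{eq:kl}
\KL\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le\frac{16}3(p-p')^2 .
\end{equation}

\begin{lemma}\label{lem:change}
Consider an algorithm that makes a bounded number of queries, and two environments in which query $x$ has a Bernoulli answer with mean $p_x$ and $p'_x$ respectively, all in $[\frac14,\frac34]$. Let $\EE$ and $\EE'$ be the corresponding expectations. Suppose that $(p_x-p_x')^2\le\phi(x)+\psi(x)$, where $\phi,\psi\ge0$. Let $\Phi$ and $\Psi$ be the sums of $\phi$ and $\psi$ over the queries made. Then
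\[
\EE\cp{\Phi+\Psi}\le4\,\EE'\cp{\Phi}+2\,\EE\cp{\Psi}.
\]
\end{lemma}

\begin{proof}
Halt the algorithm as soon as it selects a query that brings the running sum of $\phi+\psi$ to at least $c_0$, before this query is answered. Let $P$ and $P'$ be the laws of the halted transcript, including the last selected query. Put $y=\EE\cp{\Phi+\Psi}$. The sum of $\phi+\psi$ over the answered queries is at most $\cp{\Phi+\Psi}$, so \eqref{eq:kl} gives $\KL(P\|P')\le6y$.

Let $f$ be the sum of $\phi$ over the queries in the halted transcript, capped at $c_0$. Whether or not halting occurs, we have $f\le\cp{\Phi}$ and $\cp{\Phi+\Psi}\le f+\cp{\Psi}$. Pointwise, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$, and it is standard that $\sum(\sqrt P-\sqrt{P'})^2\le\KL(P\|P')$. Since $0\le f\le c_0$,
\[
y\le\EE f+\EE\cp{\Psi}\le2\,\EE'f+12c_0y+\EE\cp{\Psi}.
\]
As $12c_0\le\frac12$, rearranging proves the lemma.
\end{proof}

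\subsection{The Hard Instances}

Write $s=|S|$, $\theta=s^2/V$, $b_{k,u}=(D_{k,u}-\epsilon)_+$, $a_{k,u}=b_{k,u}^2$ and $w_u=w_u^\epsilon$. Each term in the denominator of \eqref{eq:value} is at most $\theta$. This remains true if we replace $R_u$ by the empty set whenever $w_u(S)\le\theta$, and we do so. With $d_u=|R_u|$, we have
\begin{equation}\label{eq:obstruction}
\epsilon^2\le\frac{\theta\Lambda}{s},\qquad w_u(S\setminus R_u)\le\theta,\qquad\frac1M\sum_ud_u\le1,\qquad\frac1M\sum_u(1+d_u)w_u(S)\le3\theta .
\end{equation}
The last two inequalities follow from $\frac1M\sum_ud_uw_u(S)\le\theta$, because $w_u(S)>\theta$ when $d_u\ge1$ and $w_u(S)\le\theta$ when $d_u=0$.

By Markov's inequality, the set
\begin{equation}\label{eq:regular}
S'=\Big\{k\in S:\ \frac1M\sum_u(1+d_u)a_{k,u}\le\frac{6\theta}{s}\Big\}
\end{equation}
has at least $s/2$ elements. Let $m=\lceil|S'|/2\rceil$. Then $m\ge s/4$, $2m\le N$, and $|S'|-m+1\ge s/4$.

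For an injection $\kappa:[m]\to S'$ and a permutation $\pi$ of $[M]$, define the instance $I(\kappa,\pi)$ as follows. The ranking is $1\succ2\succ\dots\succ N$. For $i\in[m]$, the margin of user $v$ on the pair $e_i=\{2i-1,2i\}$ is
\[
\epsilon+b_{\kappa(i),\pi(v)}=\max\{\epsilon,D_{\kappa(i),\pi(v)}\}\le\tfrac14 .
\]
All other margins equal $\frac14$. Every non-adjacent pair has the largest margin, so SST holds, and the instance belongs to $\cI(D)$. The same is true after \emph{flipping} $e_i$, that is, exchanging its two items in the ranking while keeping all margins.

Below, $\EE$ refers to a run on $I(\kappa,\pi)$, and $\EE_{\kappa,\pi}$ averages over independent uniform choices of $\kappa$ and $\pi$.

\subsection{Few Specialists Are Discovered}

Consider an algorithm that makes at most $T$ queries. Let $t_{i,v}$ be the number of times it asks user $v$ about $e_i$, and put $\beta=6T\theta/s$.

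\begin{lemma}\label{lem:users}
Let $\Psi_i=\sum_vt_{i,v}\,a_{\kappa(i),\pi(v)}\mathbf 1\{\kappa(i)\in R_{\pi(v)}\}$. Then $\EE_{\kappa,\pi}\sum_{i=1}^m\EE\cp{\Psi_i}\le78\beta$.
\end{lemma}

\begin{proof}
For fixed $(\kappa,\pi)$, define
\[
x_v=\EE\Big\langle\sum_it_{i,v}\,a_{\kappa(i),\pi(v)}\Big\rangle,\qquad z_{v,v'}=\EE\sum_it_{i,v}\,a_{\kappa(i),\pi(v')} .
\]
Since $\kappa$ is injective, at most $d_{\pi(v)}$ indices $i$ satisfy $\kappa(i)\in R_{\pi(v)}$. Subadditivity therefore gives
\begin{equation}\label{eq:heavy}
\sum_i\EE\cp{\Psi_i}\le\sum_vd_{\pi(v)}x_v .
\end{equation}
From \eqref{eq:regular} and $\sum_{i,v}t_{i,v}\le T$ we also have
\begin{equation}\label{eq:cross}
\frac1M\sum_{v,v'}(1+d_{\pi(v')})\,z_{v,v'}\le\beta .
\end{equation}

Fix $v\ne v'$, and let $\pi'$ be $\pi$ with its values at $v$ and $v'$ exchanged. Write $x'$ and $z'$ for the quantities above computed with $(\kappa,\pi')$. The instances $I(\kappa,\pi)$ and $I(\kappa,\pi')$ differ only on the queries $(e_i,v)$ and $(e_i,v')$. On each of these, the squared difference of the means is at most $a_{\kappa(i),\pi(v)}+a_{\kappa(i),\pi(v')}$. We apply Lemma~\ref{lem:change} with two different splittings of this sum.

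In the first, $\phi(e_i,v)=a_{\kappa(i),\pi(v)}$ and $\phi(e_i,v')=a_{\kappa(i),\pi(v')}$, and $\psi$ is the other summand. In the second, $\phi$ is the whole sum on queries to $v$, and $\psi$ is the whole sum on queries to $v'$. All unspecified values are zero. In both cases $x_v\le\EE\cp{\Phi+\Psi}$, and we obtain
\begin{align}
x_v&\le4(z'_{v,v'}+z'_{v',v})+2(z_{v,v'}+z_{v',v}),\label{eq:swap1}\\
x_v&\le4(z'_{v,v'}+x'_v)+2(z_{v',v}+x_{v'}).\label{eq:swap2}
\end{align}
Both inequalities are trivially true for $v=v'$, with $\pi'=\pi$.

For fixed $v$ and $v'$, the permutation $\pi'$ is uniform when $\pi$ is. Sum \eqref{eq:swap1} over $v$, and average over $v'$, $\kappa$ and $\pi$. By \eqref{eq:cross},
\[
\EE_{\kappa,\pi}\sum_vx_v\le\frac{12}M\,\EE_{\kappa,\pi}\sum_{v,v'}z_{v,v'}\le12\beta .
\]
Now multiply \eqref{eq:swap2} by $d_{\pi(v)}=d_{\pi'(v')}$ and do the same. In the first term on the right we replace $\pi'$ by $\pi$, and in the second we exchange the names of $v$ and $v'$. This gives
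\[
\EE_{\kappa,\pi}\sum_vd_{\pi(v)}x_v\le\frac6M\,\EE_{\kappa,\pi}\sum_{v,v'}d_{\pi(v')}(z_{v,v'}+x_v)\le6(\beta+12\beta),
\]
where we used \eqref{eq:cross} and $\frac1M\sum_ud_u\le1$. Combining this with \eqref{eq:heavy} completes the proof.
\end{proof}

\subsection{Most Pairs Receive Little Information}

\begin{lemma}\label{lem:pairs}
In the setting of Lemma~\ref{lem:users}, let $Y_i$ be the value of $\sum_vt_{i,v}a_{\kappa(i),\pi(v)}$ when the algorithm is also halted just before it would exceed $T/m$ queries on $e_i$. Then $\EE_{\kappa,\pi}\sum_{i=1}^m\EE\cp{Y_i}\le952\,T\theta/s$.
\end{lemma}

\begin{proof}
Fix $i$ and apply Lemma~\ref{lem:change} to the halted algorithm. The first environment is $I(\kappa,\pi)$. The second is the same, except that every margin on $e_i$ equals $\epsilon$. The squared difference on the query $(e_i,v)$ is $a_{\kappa(i),\pi(v)}$. Assign it to $\psi$ if $\kappa(i)\in R_{\pi(v)}$, and to $\phi$ otherwise. Halting can only decrease $\Psi_i$, so
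\[
\EE\cp{Y_i}\le4\,\EE'\Phi+2\,\EE\cp{\Psi_i}.
\]
Condition on $\pi$ and on $\kappa(j)$ for all $j\ne i$. The run in the second environment does not depend on $\kappa(i)$, which is uniform on at least $s/4$ rows of $S$. By \eqref{eq:obstruction}, the conditional mean of $\phi(e_i,v)$ is at most $4\theta/s$ for every $v$. Hence $\EE_{\kappa,\pi}\EE'\Phi\le(T/m)(4\theta/s)$. Summing over $i$ and using Lemma~\ref{lem:users} gives the bound $16T\theta/s+156\beta=952\,T\theta/s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $T=10^{-8}V$. Suppose that an algorithm is $\delta$-correct on $\cI(D)$ and makes at most $T/16$ expected queries on every $I(\kappa,\pi)$. We derive a contradiction. Draw $\kappa$, $\pi$ and $i\in[m]$ uniformly, and let $E$ be the event that all of the following hold:
\begin{enumerate}
\item[(1)] the algorithm makes at most $T$ queries;
\item[(2)] at most $T/m$ of them concern $e_i$;
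\item[(3)] $\sum_vt_{i,v}a_{\kappa(i),\pi(v)}<c_0$;
\item[(4)] the algorithm outputs $1\succ2\succ\dots\succ N$.
\end{enumerate}
By Markov's inequality, (1) and (2) each fail with probability at most $1/16$. Apply Lemma~\ref{lem:pairs} to the algorithm truncated at $\lfloor T\rfloor$ queries. It shows that the probability that (1) and (2) hold but (3) fails is at most
\[
\frac{952\,T\theta}{s\,m\,c_0}\le\frac{3808\,T}{c_0V}<\frac1{16}.
\]
Condition (4) fails with probability at most $1/12$. So we can fix $(\kappa,\pi,i)$ such that $E$ has probability at least $\frac12$ on $I(\kappa,\pi)$. On the instance with $e_i$ flipped, the output in (4) is wrong, so there $E$ has probability at most $\delta$.

Halt the algorithm before any query that would violate (1), (2) or (3). The halted transcript, including any output, determines $E$. By the data-processing inequality, the divergence between its laws on the two instances is at least
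\[
\tfrac12\log(1/\delta)-\log2\ge\Lambda/5 .
\]
On the other hand, only queries on $e_i$ contribute to this divergence. By \eqref{eq:kl}, such a query to user $v$ contributes at most
\[
\tfrac{64}{3}\big(\epsilon+b_{\kappa(i),\pi(v)}\big)^2\le43\big(\epsilon^2+a_{\kappa(i),\pi(v)}\big).
\]
By (2), (3) and \eqref{eq:obstruction}, the divergence is therefore at most
\[
43\Big(\frac{\epsilon^2T}{m}+c_0\Big)\le43\Big(\frac{4\Lambda T}{V}+\frac1{200}\Big)<\frac\Lambda5 .
\]
This is a contradiction. Thus more than $10^{-8}V/16$ expected queries are made on some $I(\kappa,\pi)$. Choosing an obstruction with $V=H_\delta(D)$ proves the theorem. \qed

\section{Proofs of the Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:pairwise}]
Fix an obstruction. Considering the users with $R_u=\emptyset$ and those with $R_u\neq\emptyset$ separately, we see that the last two terms of the denominator in \eqref{eq:value} sum to at least $\frac1M\sum_uw_u^\epsilon(S)$. Since $\epsilon^2+(x-\epsilon)_+^2\ge x^2/2$ for $x\ge0$ and $\Lambda\ge1$, the denominator is at least $\frac1{2\Lambda}\sum_{k\in S}h_k^{-1}$. By the Cauchy--Schwarz inequality, the value is at most $2\Lambda\sum_{k\in S}h_k$.
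\end{proof}

\begin{lemma}\label{lem:cover}
Let $(S,\epsilon,R)$ be an obstruction with $|S|=s$, and let $S_0\subseteq S$ have at least $s/2$ rows. Suppose that each of $g$ disjoint teams of at most $K$ users has, for every $k\in S_0$, a member $u$ with $D_{k,u}\ge\Delta>0$. Then the value of the obstruction is at most $128\big(s(K+\Lambda)+KM/g\big)/\Delta^2$.
\end{lemma}

\begin{proof}
Let $\theta$ be the denominator in \eqref{eq:value}. If $\epsilon\ge\Delta/2$, then $\theta\ge s\Delta^2/(4\Lambda)$ and we are done. Otherwise, within each team, assign every row of $S_0$ to a member whose entry is at least $\Delta$. Let $n_u$ be the number of rows assigned to $u$. Each of them contributes at least $\Delta^2/4$ to $w_u^\epsilon$. Call $u$ \emph{busy} if $n_u\ge s/(4K)$. The busy members of each team hold at least $s/4$ rows in total.

If some busy user has $|R_u|\le n_u/2$, then $\theta\ge w_u^\epsilon(S\setminus R_u)\ge s\Delta^2/(32K)$. If not, the Cauchy--Schwarz inequality within each team gives
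\[
\theta\ge\frac1M\sum_{u\text{ busy}}\frac{n_u^2\Delta^2}{8}\ge\frac{g\,s^2\Delta^2}{128\,KM}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:teams}]
Given an obstruction with $|S|=s$, apply Lemma~\ref{lem:cover} with $\Delta$ equal to the $\lceil s/2\rceil$-th smallest of the numbers $\Delta_k$, $k\in S$. Since $s/\Delta^2\le2\sum_k\Delta_k^{-2}$, the upper bound follows.

For the explicit profile, take $S=[n]$. The level $\epsilon=\Delta$ gives the value $n\Lambda/\Delta^2$. The level $\epsilon=0$ with every $R_u$ empty gives $nK/\Delta^2$. The level $\epsilon=0$ with $R_u$ equal to the support of column $u$ gives $KM/(g\Delta^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ordered}]
Let $|S|=s$ and $s'=\lceil s/2\rceil$. At least $s/2$ rows of $S$ have index at least $s'$. Apply Lemma~\ref{lem:cover} with the first $g$ users as teams of size one and $\Delta=D_{s',g}$. The value is at most $512(s'\Lambda+M/g)/D_{s',g}^2$. Minimizing over $g$ gives $H_\delta(D)\le512G$.

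Conversely, let $s$ attain the maximum in $G$, so that $G\ge16s\Lambda$. Take $S=[s]$, $\epsilon=\sqrt{s\Lambda/G}$, and $R_u=S$ for all $u$. For $k\le s$ and every $u$,
\[
(D_{k,u}-\epsilon)_+^2\le(D_{s,u}^2-\epsilon^2)_+\le\frac{M}{uG}.
\]
The denominator in \eqref{eq:value} is thus at most $(s^2/G)\big(1+\sum_{u\le M}1/u\big)\le(s^2/G)(2+\log M)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finer}]
(a) Take the explicit profile of Proposition~\ref{prop:teams} with $K=M$, $g=1$ and $\Delta=\frac14$. The obstruction with $S=[n]$, $\epsilon=0$ and every $R_u$ empty has value $16nM$. By Appendix~\ref{app:lower}, $\cA$ makes $\Omega(NM)$ expected queries on some $I=I(\kappa,\pi)$.

The other algorithm knows $\kappa$. It first runs merge sort, deciding each comparison by a majority of $O(\log N)$ queries. With high probability, every comparison outside the pairs $e_i$ is correct. Merge sort never compares a pair twice, and every orientation of the pairs $e_i$ is consistent with a total order. Hence $e_i$ ends up in positions $2i-1$ and $2i$.

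The algorithm now knows which of these pairs share a specialist. For each of the $M$ groups it keeps a list of candidates, initially all users, and processes the pairs in turn. A test asks the first candidate $O(\log N)$ times. If an item wins at least $5/8$ of the queries, it is declared the winner. Otherwise the candidate is deleted from that list. With high probability no declared winner is wrong and no specialist is deleted from the list of their own group. There are at most $m+M^2=O(N)$ tests.

(b) Let $\Delta=1/(4M^2)$. Extend any two-item instance by placing two more items below both of its items. Give user $u$ margin $u/(4M)$ on the new pair, and margin $\frac12$ between old and new items. This preserves SST, and the new queries can be simulated. So $\cA$ yields a $\delta$-correct algorithm for two items.

For the profile $(\Delta,0,\dots,0)$, the obstruction with $\epsilon=0$ and every $R_u=\{1\}$ has value $M/\Delta^2$. By Appendix~\ref{app:lower}, $\cA$ makes $\Omega(M^5)$ expected queries on an extended instance $I$ in which one user $j$ has margin $\Delta$ on the top pair and all others have margin zero on it.

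The other algorithm knows the number $j$. With $O(M^3\log M)$ queries, it estimates every margin on all six pairs to within $1/(10M)$. For each pair, it nominates the user with the $j$-th smallest estimate. On the pair whose profile row is a permutation of $(u/(4M))_{u\le M}$, the nominee is the user who plays the role of $j$. By SST, this user has margin at least $\Delta$ on every pair. A random choice among the six nominees therefore has margin at least $\Delta/6$, and majority votes rank the items with $O(\Delta^{-2})=O(M^4)$ queries. Suitable constants make the total error probability at most $1/12$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajtai et al.(1983)]{aks1983}
M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3:1--19, 1983.

\bibitem[Awerbuch et al.(2005)]{awerbuch2005}
B.~Awerbuch, B.~Patt-Shamir, D.~Peleg and M.~Tuttle. Improved recommendation systems. In \emph{SODA}, 2005.

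\bibitem[Chen et al.(2013)]{chen2013}
X.~Chen, P.~N. Bennett, K.~Collins-Thompson and E.~Horvitz. Pairwise ranking aggregation in a crowdsourced setting. In \emph{WSDM}, 2013.

\bibitem[Feige et al.(1994)]{feige1994}
U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23:1001--1018, 1994.

\bibitem[Jamieson et al.(2016)]{jamieson2016}
K.~Jamieson, D.~Haas and B.~Recht. The power of adaptivity in identifying statistical alternatives. In \emph{NeurIPS}, 2016.

\bibitem[Jin et al.(2020)]{jin2020}
T.~Jin, P.~Xu, Q.~Gu and F.~Farnoud. Rank aggregation via heterogeneous Thurstone preference models. In \emph{AAAI}, 2020.

\bibitem[Jin et al.(2025)]{jin2025}
T.~Jin, Y.~Wu, Q.~Gu and F.~Farnoud. Ranking with multiple oracles: From weak to strong stochastic transitivity. In \emph{ICML}, PMLR 267:28138--28156, 2025.

\bibitem[Karnin(2016)]{karnin2016}
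Z.~Karnin. Verification based solution for structured MAB problems. In \emph{NeurIPS}, 2016.

\bibitem[Katz-Samuels and Jamieson(2020)]{katz2020}
J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good arms. In \emph{AISTATS}, 2020.

\bibitem[Megiddo(1983)]{megiddo1983}
N.~Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{Journal of the ACM}, 30:852--865, 1983.

\bibitem[Ren et al.(2019)]{ren2019}
W.~Ren, J.~Liu and N.~B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. In \emph{NeurIPS}, 2019.

\bibitem[Saad et al.(2023)]{saad2023}
E.~M. Saad, N.~Verzelen and A.~Carpentier. Active ranking of experts based on their performances in many tasks. In \emph{ICML}, 2023. arXiv:2306.02628.

\bibitem[Simchowitz et al.(2017)]{simchowitz2017}
M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.

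\bibitem[Wu et al.(2022)]{wu2022}
Y.~Wu, T.~Jin, H.~Lou, P.~Xu, F.~Farnoud and Q.~Gu. Adaptive sampling for heterogeneous rank aggregation from noisy pairwise comparisons. In \emph{AISTATS}, PMLR 151:11014--11036, 2022. First version: arXiv:2110.04136, 2021.

\end{thebibliography}

\end{document}
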